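# Verifying Joint Congestion and Power Control in Wireless Multihop Networks: Flow-Level Capacity Is Uncomputable With Two Rates per Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—**When flows arrive at random and a wireless multihop network always operates at the joint optimum of congestion control and power control, how much traffic can it carry? For nonconvex rate regions and more than two traffic classes, this question has been answered only by bounds and in special cases. We show that it has no algorithmic answer in general. The model has fixed routes, an arbitrary positive gain matrix, Poisson arrivals, exponential flow sizes, and α-fair utilities with α ≥ 1. If links transmit at their Shannon rates, the stability region is the static rate region, up to its boundary. If each link instead rounds its Shannon rate down to its own menu of at most two nonzero rates, no algorithm can approximate the largest stable load within any constant factor. Specifically, with a common arrival rate for all classes and for every K, it is undecidable whether a network is stable at every load in [1, K] or transient at every load of at least 1, even when one of the two is promised. The number of classes depends only on K, and the same networks serve for every α ≥ 1.**

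*Index Terms*—**Congestion control, cross-layer design, flow-level stability, nonconvex rate regions, power control, undecidability, utility maximization.**

## I. Introduction

We study multihop wireless networks in which source rates and transmit powers are chosen together to maximize total utility. Chiang [1] showed how to solve this problem distributively for a fixed population of flows at high signal-to-interference ratio (SIR), using a convexity that appears in logarithmic variables. He then proposed utility maximization as a general account of layering, including discrete choices such as adaptive modulation. He identified time scales and nonconvexity as the main obstacles, and listed verifiability among the architectural properties that such a theory should explain.

These issues meet when flows come and go. The optimizer determines how quickly flows finish, and the remaining flows determine the next optimization problem. The first property to verify is that this loop is stable. For a convex rate region, it is stable if the load is inside the region and unstable if it is outside. For a nonconvex region, changes in the population move the optimizer among operating points, which creates time sharing that nobody has designed. How much capacity results has remained open in general [6], [7].

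We prove that this capacity cannot be computed, or even approximated, once links have discrete rates. The difficulty does not lie in the static problem, which reduces to a finite search. The numbers of waiting flows can carry out an arbitrary computation, and can do so reliably although all arrivals are independent Poisson processes. With continuous Shannon rates, the hidden convexity exploited in [1] excludes this behavior.

Section II reviews earlier work and Section III gives the model. Section IV states the two theorems, which are proved in Sections V and VI. Section VII discusses their scope and their meaning for layering.

## II. Background and Related Work

The α-fair utilities are due to Mo and Walrand [2]. Flow-level stability was established for wired networks in [3], [4] and for convex rate regions in [5]. Bonald and Proutière [6] treated nonconvex regions with two classes. Liu, Proutière, Yi, Chiang, and Poor [7] gave necessary conditions and sufficient conditions for any number of classes, which coincide under a continuity hypothesis on the allocated rates. Queues with monotonically coupled service rates are treated in [8].

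Theorem 1 below is close in spirit to the continuous case of [7], and it uses the log-convexity of the Shannon rate region from [9]. We include it for contrast. The main contribution is Theorem 2.

Gamarnik [10] and Gamarnik and Katz [11] proved that stability is undecidable for constrained walks and for queueing systems with specially designed priority rules. Their simulations use deterministic transitions. Here the policy is ordinary utility maximization, the randomness cannot be switched off, and the conclusion holds across an arbitrarily wide interval of loads. Uncomputability has also been reported for information-theoretic capacity [12]. That is a different quantity: our rate regions are explicit finite unions of boxes.

The proof adapts several known devices.

- Hooper [13] introduced machines that restart a computation recursively from any configuration. The version below follows the reversible approach of [14] and the head movement of the machine in [15].
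- Coding stacks by real numbers follows Moore [16], and updating two registers alternately follows Branicky [17].
- Computation by piecewise constant velocities appears in [18], and Hooper's theorem was applied to stability in [19].

The new steps are to make utility maximization execute such dynamics, to keep them accurate under Poisson noise, and to make them independent of the load.

## III. Problem Formulation

There are $S$ classes of flows. Class $s$ uses a fixed route $L(s)$, and every link is used by some class. Powers satisfy $0\le P_l\le P_{\max}$, and

$$\mathrm{SIR}_l(\mathbf P)=\frac{G_{ll}P_l}{\sum_{k\ne l}G_{lk}P_k+\nu_l},$$

where all gains $G_{lk}$ and noises $\nu_l$ are positive. We compare two physical layers, with symbol period $T$.

- *Shannon rates:* $c_l(\mathbf P)=T^{-1}\log_2(1+\mathrm{SIR}_l(\mathbf P))$.
- *Discrete rates:* link $l$ has a finite menu of rates containing $0$, and $c_l(\mathbf P)$ is the largest menu entry not exceeding the Shannon rate.

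Let $x_s$ be the total rate of class $s$. The rate region is

$$\mathcal R=\Big\{\mathbf x\succeq0:\ \text{for some }\mathbf P,\ \sum_{s:l\in L(s)}x_s\le c_l(\mathbf P)\ \ \forall l\Big\}.$$

We assume that it contains a strictly positive vector.

Fix $\alpha\ge1$. Let $U(x)=\log x$ if $\alpha=1$, and $U(x)=x^{1-\alpha}/(1-\alpha)$ otherwise. With $n_s$ flows in class $s$, maximizing the sum of the utilities of all flows amounts to

$$\text{maximize}\ \sum_{s:n_s>0}n_s^{\alpha}U(x_s)\qquad\text{subject to }\ \mathbf x\in\mathcal R.\tag{1}$$

The case $\alpha=1$ is proportional fairness, the objective associated with TCP Vegas in [1]. Let $\mathbf x(\mathbf n)$ be a solution, with ties broken by any fixed function of $\mathbf n$. A class is *busy* if $n_s>0$. Since $U(0)=-\infty$, every busy class receives a positive rate.

Flows of class $s$ arrive as a Poisson process of rate $\rho_s>0$ and have exponential sizes of mean one, all independently. As in [4]–[7], problem (1) is solved instantly. Thus $\mathbf n(t)$ is an irreducible Markov chain in which $n_s$ increases at rate $\rho_s$ and, when positive, decreases at rate $x_s(\mathbf n)$.

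The network is *stable* if this chain is positive recurrent. Its *flow-level capacity* is

$$\rho^*=\sup\{\rho:\ \text{the network is stable when }\rho_s=\rho\text{ for all }s\}.$$

Throughout, $|\cdot|$ denotes the $\ell_1$ norm.

## IV. Main Theorems, Example, and Interpretation

*Theorem 1:* With Shannon rates and $\alpha\ge1$, the network is stable if $\boldsymbol\rho$ is in the interior of $\mathcal R$, and transient if $\boldsymbol\rho\notin\mathcal R$.

In this case $\rho^*=\max\{\rho:\rho\mathbf 1\in\mathcal R\}$. It can be found by bisection, because fixed SIR targets are linear constraints on $\mathbf P$.

For the second theorem, fix a counter machine $\mathsf M$ for which it is undecidable whether $\mathsf M$ halts when started with a given integer $e$ in its first counter and zero in the others [20].

*Theorem 2:* For every integer $K\ge2$ there is a number $S(K)$ with the following property. From $e$ one can compute a discrete-rate network with $S(K)$ classes, rational parameters, and at most two nonzero rates per link. For every $\alpha\ge1$ and every tie-breaking rule, with all arrival rates equal to $\rho$:

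1) if $\mathsf M$ halts on $e$, the network is stable for every $\rho\in[1,K]$;
2) otherwise, it is transient for every $\rho\ge1$.

The two cases give $\rho^*\ge K$ and $\rho^*\le1$. Hence, for discrete rates and any $\alpha\ge1$, stability is undecidable and no algorithm approximates $\rho^*$ within any constant factor.

A small example shows why the static region is not enough. Suppose the operating points are $(4,1)$ and $(1,4)$. The longer queue is served at rate 4, and $\rho^*=5/2$. Suppose instead that they are $(5,0)$, $(0,5)$, and $(1,1)$. The last point is forced whenever both classes are busy, and $\rho^*=1$. In both examples the largest symmetric rate is 1 in $\mathcal R$ and $5/2$ in its convex hull.

The proof of Theorem 2 combines these two effects. Large classes select the operating point through their ranking, while a class with a single flow can exclude operating points. We pair each large class with a small companion. The optimizer responds to the rate of the large class, but the backlog of the pair responds to their combined rate. These two quantities can be prescribed separately. The differences between backlogs can therefore be made to follow any rule that depends on their ranking. A common change of load does not alter that rule.

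## V. Performance Evaluation: Shannon Rates

The *drift* of a function $f(\mathbf n)$ is its image under the generator of the chain. For a scale parameter $r$, put $\delta(t)=(r+t)^{3/5}$.

*Lemma 1:* Fix finitely many functions $f$ whose jumps are bounded. With probability tending to one as $r\to\infty$, uniformly in the initial state, each $f(\mathbf n(t))-f(\mathbf n(0))$ stays within $\delta(t)$ of its integrated drift for all $t\ge0$.

*Proof:* The difference is a martingale with variance $O(t)$. By Doob's inequality, the probability of a violation with $r+t\in[2^jr,2^{j+1}r]$ is $O((2^jr)^{-1/5})$. Sum over $j\ge0$. ■

*Proof of Theorem 1:* Stability follows from the argument of [4]. Suppose $\boldsymbol\rho'=(1+\epsilon)\boldsymbol\rho\in\mathcal R$. Optimality in (1) and concavity of $U$ give

$$\sum_s(n_s/\rho_s)^\alpha\,(x_s(\mathbf n)-\rho'_s)\ge0.$$

So $\sum_s n_s^{\alpha+1}/\rho_s^\alpha$ has drift at most $-c|\mathbf n|^\alpha+O(|\mathbf n|^{\alpha-1})$ for some $c>0$, and Foster's criterion applies.

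For transience we need three facts.

First, *if some link has spare capacity, all rates can be strictly increased.* Lower the power of that link slightly. Every other transmitting link gains capacity, because all gains are positive. Then give the silent links a very small power.

Second, *$\mathcal R$ is closed under geometric means, and (1) has a unique solution when $\mathbf n\succ0$.* Let $(\mathbf x,\mathbf P)$ and $(\mathbf x',\mathbf P')$ be feasible and positive. With sums over the classes using link $l$,

$$\sum\sqrt{x_sx'_s}\le\Big(\sum x_s\sum x'_s\Big)^{1/2}\le\sqrt{c_l(\mathbf P)c_l(\mathbf P')}\le c_l\big(\sqrt{\mathbf P\mathbf P'}\big).\tag{2}$$

The last step holds because $\log\mathrm{SIR}_l$ is concave in $\log\mathbf P$, and $\log\log(1+\exp y)$ is increasing and strictly concave.

If both points are optimal, so is their geometric mean, since $U(\exp y)$ is concave. By the first fact, (2) then holds with equality on every link. The last two equalities force equal link loads, and the first forces proportional rates on each link. Hence $\mathbf x=\mathbf x'$. It follows that $\mathbf x(\mathbf n)$ is continuous on the positive orthant and depends only on the direction of $\mathbf n$.

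Third, *$x_s(\mathbf n)\to0$ as $n_s/|\mathbf n|\to0$.* Otherwise, take a limit of directions and allocations with $n_s=0$ and $x_s>0$. Since $U$ is bounded above on $\mathcal R$, the limit allocation is at least as good, for the limit weights, as every positive vector in $\mathcal R$. Halving $x_s$ and applying the first fact gives a strictly better one, a contradiction.

Now let $\boldsymbol\rho\notin\mathcal R$, and define

$$\Phi(\mathbf n)=\max_{\mathbf x\in\mathcal R}\sum_s n_s^\alpha\,[U(x_s)-U(\rho_s)].$$

By (2), the vectors dominated by a feasible utility vector form a closed convex set, which does not contain $(U(\rho_s))_s$. Separation, followed by a small perturbation of the normal, gives $\mathbf n^\circ\succ0$ with $\Phi(\mathbf n^\circ)<0$.

Choose $\epsilon>0$ so small that $\mathbf n^\circ$ is interior to the cone $\mathcal K=\{n_s\ge\epsilon|\mathbf n|\ \forall s\}$, and $\boldsymbol\rho-\mathbf x(\mathbf n)$ points strictly inward on the boundary of $\mathcal K$. The third fact permits this. By the envelope theorem and compactness, on $\mathcal K\setminus\{0\}$,

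$$\nabla\Phi\cdot(\boldsymbol\rho-\mathbf x)=-\alpha\sum_s n_s^{\alpha-1}[U(x_s)-U(\rho_s)](x_s-\rho_s)\le-c_1|\mathbf n|^{\alpha-1}\tag{3}$$

for some $c_1>0$.

Start the chain at the integer point nearest $r\mathbf n^\circ$. Let $\bar{\mathbf n}(t)$ be the initial state plus the integrated drift. On the event of Lemma 1, $|\mathbf n-\bar{\mathbf n}|=O(\delta(t))$.

As long as $\bar{\mathbf n}\in\mathcal K$ and $|\bar{\mathbf n}|\ge c(r+t)$, the difference $\mathbf x(\mathbf n)-\mathbf x(\bar{\mathbf n})$ is uniformly small for large $r$. Then $\bar{\mathbf n}$ cannot leave $\mathcal K$, and by (3), $(-\Phi(\bar{\mathbf n}))^{1/\alpha}$ grows at a rate bounded away from zero. This gives $|\bar{\mathbf n}|\ge c_2(r+t)$, with $c_2>0$ independent of $c$. Taking $c<c_2$, both conditions hold forever. Thus $|\mathbf n(t)|\to\infty$ with positive probability. ■

## VI. Performance Evaluation: Discrete Rates

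This section proves Theorem 2. Subsection A reduces network design to the choice of a finite list of rate vectors. Subsections B and C turn $\mathsf M$ into a dynamical system. Subsections D–F embed that system in the flow-level chain.

### A. Realizing a Finite List of Operating Points

*Lemma 2:* Let finitely many nonnegative rational vectors, called *modes*, be given, one of them strictly positive. One can compute a network with at most two nonzero rates per link whose rate region is the set $\mathcal R$ of nonnegative vectors dominated by a mode.

*Proof:* Let $\mathcal V$ consist of $0$ and all entries of the modes. A *corner* is a set $\{\mathbf x:x_s>v_s\ \forall s\in I\}$, where $I$ is nonempty and each $v_s\in\mathcal V$.

Every nonnegative $\mathbf x\notin\mathcal R$ lies in a corner disjoint from $\mathcal R$. Indeed, take $I$ to be its support and $v_s$ the largest element of $\mathcal V$ strictly below $x_s$. A mode in that corner would dominate $\mathbf x$. So it suffices to exclude each of the finitely many corners disjoint from $\mathcal R$ by a separate group of links.

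Take an integer $X>\max\mathcal V$ and an integer $T$ with $T\mathcal V\subset\mathbb Z$. Rate $v$ then requires the integer SIR $\gamma_v=2^{Tv}-1$. Set all direct gains and noises to one.

If $I=\{s\}$, append to route $s$ a link with menu $\{0,v_s\}$. These links keep every rate below $X$.

If $|I|\ge2$, append to each route $s\in I$ a link with menu $\{0,v_s,X\}$. Order these links in a cycle, with gain $1/\gamma_X$ from each to the next. They cannot all have rate $X$, since each power would have to exceed the preceding one.

On the other hand, let any one link use its rate $v_s$. Starting at that link, assign powers $Q,\ Q+2\gamma_X,\ Q+4\gamma_X,\ldots$ around the cycle. For large $Q$, that link has SIR above $\gamma_{v_s}$ and the others have SIR above $\gamma_X$. So the group excludes exactly its corner.

Choose $P_{\max}$ above the finitely many powers needed, and give all remaining gains a sufficiently small positive rational value. The strict SIR inequalities survive, and infeasible rates remain infeasible. ■

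### B. A Machine That Tests Halting From Every Configuration

Stability concerns all initial states, including those that encode no legitimate computation. We therefore need a machine that eventually runs $\mathsf M$ correctly wherever it starts.

A *stack system* has $k$ stacks, each an infinite word over a finite alphabet. A rule specifies finite words $p_j,p'_j$ for $j=1,\ldots,k$. It applies if every stack $j$ begins with $p_j$, and it replaces these prefixes by $p'_j$. At most one rule applies to any configuration, and a run stops when none applies. The *height* of a stack is the number of symbols added minus the number removed so far.

*Lemma 3:* From $e$ one can compute a stack system and an initial configuration, with eventually constant stacks, such that:

1) if $\mathsf M$ halts on $e$, the runs from all configurations have bounded length;
2) otherwise, the run from the initial configuration is infinite and all heights stay nonnegative.

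The alphabet, $k$, and the number of rules do not depend on $e$.

*Proof:* The top symbol of one stack holds the finite control. Each counter of $\mathsf M$ is stored in unary on its own stack, and another stack holds a history. We use four operations.

- *Open* saves the current state of $\mathsf M$ on the history stack. It pushes a separator on each counter stack and $1^e$ on the first, and resets $\mathsf M$ to its initial state.
- *Step* executes one instruction and records it, with its outcome, on the history stack. If $\mathsf M$ has halted, the run stops.
- *Undo* reverses a recorded step.
- *Close* reverses an open.

The run also stops if an operation finds symbols of the wrong form.

Two further stacks represent a two-way infinite tape, with the scanned cell kept in the control. A special symbol $\bot$ on a tape stack is read as a blank and left in place. A cell is either blank or marked *out* or *back*.

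The control holds a direction $\omega=\pm1$ and a phase, *out* or *back*. To *advance* in phase *out* is to perform a step and move the head by $\omega$. To advance in phase *back* is to perform an undo and move by $-\omega$. The system repeatedly performs one of the following actions and then advances.

- *Call,* on a blank cell: mark it with the current phase, open, reverse $\omega$, and enter phase *out*.
- *Turn,* on a marked cell in phase *out*: enter phase *back*.
- *Return,* on a marked cell in phase *back*: erase the mark, close, reverse $\omega$, and enter the phase that the mark recorded.

This takes a fixed number of rules, and $e$ appears only in the word $1^e$.

The *size* of a call is the number $h$ of consecutive blank cells next to its cell, in the new direction. A call of finite size $h$ moves outward, making calls of sizes $0,\ldots,h-1$. It then turns and comes back, making calls of sizes $h-1,\ldots,0$. By induction, unless the run stops, it executes and undoes $h+1$ steps of a fresh copy of $\mathsf M$, and returns with the tape, counters, history, and control restored.

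A call of infinite size keeps executing further steps of its copy until that copy halts. Starting with a blank tape and $\bot$ throughout the other storage therefore proves 2).

Suppose now that $\mathsf M$ halts after $h_0$ steps, and that some run is infinite. Every call in this run has size less than $h_0$, and so returns. Collapse each outermost call and its return into a single advance. The collapsed run writes no marks.

While the head crosses blank cells, the successive call sizes increase in phase *out* and decrease in phase *back*. So the head keeps meeting marks, and at least every second such meeting erases one. After its first move, the head never passes a mark without erasing it. Hence the erased cells belong to one blank interval, whose length tends to infinity.

Consider an erasure when this interval is longer than $h_0+1$. After the return, the interval lies in direction $-\omega$ from the erased cell. In phase *back*, the head moves into the interval and makes a call across it. In phase *out*, it moves one cell away and makes such a call, either at once or after turning back onto the erased cell. In each case the size is at least $h_0$, a contradiction.

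So no run is infinite. The configurations that survive a given number of rules form nested closed subsets of a compact product space. One of these sets is empty, which proves 1). ■

### C. Dynamics Driven by Signs

A *sign system* in $\mathbb R^d$ consists of a set $\Sigma\subseteq\{\pm1\}^d$ of *running* patterns and a velocity $\mathbf F^\sigma$ for each $\sigma\in\Sigma$. A *trajectory* is a path

$$\mathbf y(t)=\mathbf y(0)+\sum_{\sigma\in\Sigma}\theta_\sigma(t)\mathbf F^\sigma.$$

Here each $\theta_\sigma$ is continuous and nondecreasing, starts at zero, and is constant on every interval on which some $\sigma_jy_j$ is negative. The *duration* of the trajectory is the final value of $\sum_\sigma\theta_\sigma$.

*Lemma 4:* From $e$ one can compute a rational sign system with $|F_j^\sigma|\le1$, of dimension $d$ independent of $e$, and a rational point $\mathbf y^\circ$, with the following properties.

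1) If $\mathsf M$ halts on $e$, there is a $C$ such that every trajectory has duration at most $C|\mathbf y(0)|$.

2) Otherwise, the following holds for all large $r$. Let $\mathbf y(\theta)=r\mathbf y^\circ+\int_0^\theta\mathbf F^{\sigma(\theta')}d\theta'$, with $\sigma(\cdot)$ piecewise constant. Call a pattern $\sigma$ *plausible at $\theta$* if

$$\sigma_jy_j(\theta)\ge-(r+\theta)^{2/3}\quad\text{for all }j.\tag{4}$$

If the patterns used before $\theta$ were running and plausible when used, then every pattern plausible at $\theta$ is running.

*Proof:* **Coding the stacks.** Identify the alphabet with the digits $1,3,\ldots,b-2$ in an odd base $b$. A finite word $p$ of length $i$ defines the interval $I(p)=[0.p,\ 0.p+b^{-i}]$. Two such intervals are disjoint unless one word is a prefix of the other.

The rules therefore define disjoint closed boxes $B=\prod_jI(p_j)$ in $[0,1]^k$. Let $f_B$ be the affine map, increasing in each coordinate, that takes $B$ onto $\prod_jI(p'_j)$. Let $f$ equal $f_B$ on $B$.

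Associate with a real number the longest word whose prefixes all have intervals containing it, padded by $\bot$ if finite. Under this correspondence $f$ applies the rules. Thus, if $\mathsf M$ halts, the orbits of $f$ have bounded length.

If $\mathsf M$ does not halt, the infinite run gives an orbit $\zeta_0,\zeta_1,\ldots$ of base-$b$ codes, with $\zeta_0$ rational. Let $\ell$ be the greatest length of a word in a rule. Each $\zeta_q$ is at distance at least $\mu=b^{-\ell-1}$ from the faces of its box.

**Construction.** Put $\Lambda=16b^{3\ell}$. We use variables $\mathbf w=(a_0,a_1,a_2,\xi,\eta)$, where $\xi,\eta\in\mathbb R^k$. The pair $(a_1,a_2)$ is a clock, and $\dot a_0=1$ always. The other velocities are as follows.

| Signs of $(a_1,a_2)$ | $(\dot a_1,\dot a_2)$ | Register that moves |
|---|---|---|
| $(+,+)$ | $(-1,1)$ | $\dot\eta_j=2\Lambda\,\mathrm{sgn}\big(\Lambda u f_B(\xi/u)_j-\eta_j\big)$ |
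| $(-,+)$ | $(-1,-1)$ | none |
| $(-,-)$ | $(1,-1)$ | $\dot\xi_j=2\Lambda\,\mathrm{sgn}(\eta_j-\xi_j)$ |
| $(+,-)$ | $(\Lambda,1)$ | none |

In the first row, $u=a_1+a_2$, and $B$ is the first box that passes the tests for $\xi\in uB$. The system is running only if such a box exists. In every row, running also requires the *guard*

$$a_0\le5(\pm a_1\pm a_2),$$

with the signs of that row.

All these decisions read the signs of a fixed number of linear forms $\varphi_1(\mathbf w),\ldots,\varphi_d(\mathbf w)$. They are therefore defined for every pattern in $\{\pm1\}^d$. This gives $\Sigma$ and velocities $\mathbf v^\sigma$ for $\mathbf w$.

Put $F_j^\sigma=\varphi_j(\mathbf v^\sigma)$, scaling the forms so that $|F_j^\sigma|\le1$. Let $\mathbf y^\circ$ be the value of the forms at $(0,1,0,\zeta_0,0)$.

**Proof of 1).** Suppose there is no such $C$. Parametrize trajectories by elapsed duration and rescale them to duration one. The Arzelà–Ascoli theorem then gives a trajectory of duration one with $\mathbf y(0)=0$, because the defining conditions are preserved by uniform limits. This trajectory is the image under the forms of $\mathbf w=\sum_\sigma\theta_\sigma\mathbf v^\sigma$.

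Since $a_0=\theta$, the guard keeps the clock away from the origin for $\theta>0$. At each half-axis, both available velocities cross in the same direction with speed at least one. So the clock follows a spiral. A revolution starting at $(u,0)$ spends time $u$ in each quadrant and ends at $(\Lambda u,0)$.

Because the clock starts at the origin, the trajectory contains infinitely many complete revolutions. The one starting at $(u,0)$ begins at time $4u/(\Lambda-1)$, when $|\eta_j|\le8\Lambda u/(\Lambda-1)\le\Lambda u$.

In the first quadrant, $\xi/u$ is constant and lies in a unique box. Each $\eta_j$ starts within $2\Lambda u$ of its target, so $\eta$ reaches $\Lambda u f(\xi/u)$. In the third quadrant, $\xi$ reaches $\eta$. Each revolution thus applies $f$ to $\xi/u$. We obtain arbitrarily long orbits of $f$, a contradiction.

**Proof of 2).** Lift the path to $\mathbf w$, starting at $r(0,1,0,\zeta_0,0)$. We show by induction that revolution $q$ starts at a time $\theta_q$, with clock $(u_q,0)$, such that

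$$u_q\ge r(\Lambda/2)^q,\qquad\theta_q\le u_q,\qquad\|\eta\|_\infty\le2u_q,\qquad\|\xi/u_q-\zeta_q\|_\infty\le\mu/2.\tag{5}$$

This holds for $q=0$. Below, implied constants may depend on $e$ but not on $q$ or $r$.

During the next $5u_q$ time units, (4) allows a sign to be misread only if its form has magnitude $O(\epsilon)$, where $\epsilon=u_q^{2/3}$. The quadrant is therefore ambiguous for a time $O(\epsilon)$ at each half-axis. Each quadrant lasts $u_q+O(\epsilon)$, and $u_{q+1}=\Lambda u_q+O(\epsilon)$. The guard holds throughout with margin at least $u_q-O(\epsilon)$.

Near the first quadrant, $a_1+a_2=u_q+O(\epsilon)$. By (5), every plausible pattern that reads this quadrant accepts the box of $\zeta_q$ and no other.

A moving register approaches its target at speed $2\Lambda$ until it is within $O(\epsilon)$, and then stays that close. Its initial distance is at most $(\Lambda+2)u_q+O(\epsilon)$, so there is enough time. After the third quadrant, the new value $\xi'$ satisfies

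$$\xi'/u_{q+1}=f(\xi/u_q)+O(u_q^{-1/3}).$$

On a stack whose height after $q$ rules is $h_q$, the slope of $f$ is $b^{h_q-h_{q+1}}$. Since $0\le h_q\le\ell q$, the accumulated error is at most

$$\sum_{i\le q}b^{h_{i+1}-h_{q+1}}\,O(u_i^{-1/3})\le O(r^{-1/3})\sum_{i\ge0}b^{\ell(i+1)}(2b^\ell)^{-i}=O(r^{-1/3}).$$

For large $r$ this gives (5) for $q+1$. It also shows that the box test succeeds if the first quadrant is read slightly before the revolution ends. Every plausible pattern has therefore been running. ■

### D. The Network

We use the following constants, which depend only on $K$ and $d$:

$$J=K+1,\qquad W=J+d+4,\qquad g=\frac1{4W},\qquad\beta=\tfrac12\,3^{-(2W+1)(d+2)},$$

$$H=8K/\beta,\qquad m=4HJ,\qquad J'=2mK/\beta.$$

There are $d+2$ *data classes*, indexed by $\mathcal D=\{0,1,\ldots,d,*\}$. Class $0$ is a reference, and class $*$ signals that the computation has stopped. Each data class $i$ has a *companion* $i'$. There are also $m$ *gate* classes and one *fuse* class. Companions, gates, and the fuse are called *auxiliary*. Thus $S(K)=2(d+2)+m+1$.

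A *ranking* is a bijection $\pi:\mathcal D\to\{1,\ldots,d+2\}$. Its sign pattern has $\sigma_j=+1$ exactly when $\pi(j)>\pi(0)$.

- The ranking is *running* if $\pi(*)=1$ and $\sigma\in\Sigma$. Then put $F^\pi_0=0$, $F^\pi_j=F_j^\sigma$ for $1\le j\le d$, and $F^\pi_*=-2$.
- Otherwise it is *stalled*. Then put $F^\pi_*=1$ and all other entries zero.
- A stalled ranking is *draining* if $\pi(*)=d+2$.

There is one mode for each ranking. There is also a *holding* mode for each pair $(E,\kappa)\ne(\mathcal D,0)$ with $E\subseteq\mathcal D$ and $\kappa\in\{0,1\}$. Their rates are as follows.

| Class | Ranking mode $\pi$ | Holding mode $(E,\kappa)$ |
|---|---|---|
| data $i$ | $g\,\pi(i)$ | $g(W-J\mathbf 1_{i\in E})+H\kappa$ |
| companion $i'$ | $W-\pi(i)-F_i^\pi$ | $J\mathbf 1_{i\in E}$ |
| each gate | $J'$ if $\pi$ is draining, else $J$ | $J(1-\kappa)$ |
| fuse | $J$ | $J$ |

Lemma 2 turns this list into a network. A solution of (1) agrees with some optimal mode on all busy classes, and we say that this mode is in use. Every busy auxiliary class has rate at least $J$, and companion rates are at most $2W$.

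Let $A(\mathbf n)$ be the total number of auxiliary flows. Let $\chi(\mathbf n)=1$ if no gate is busy, and $\chi(\mathbf n)=0$ otherwise. Call a state *full* if all companions and at least one gate are busy.

*Lemma 5:* There is a constant $C_0$, depending on $\alpha$ and the network, such that the following hold whenever $\max_{i\in\mathcal D}n_i>C_0A(\mathbf n)$.

1) In a full state a ranking mode is used, and $\pi(i)>\pi(j)$ implies $n_i\ge n_j-C_0A(\mathbf n)$.
2) In any other state a holding mode with $\kappa=\chi$ is used. A busy data class belongs to $E$ exactly when its companion is busy.

*Proof:* Between any two modes of finite utility, the auxiliary terms of (1) differ by $O(A^\alpha)$.

In a full state, only ranking modes have finite utility. If $\pi(i)>\pi(j)$ and $n_j>n_i$, exchanging the two ranks increases the data terms by at least a positive constant times

$$n_j^\alpha-n_i^\alpha\ge(n_j-n_i)^\alpha.$$

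Optimality therefore gives 1).

In any other state, consider the holding mode that serves exactly the busy companions and has $\kappa=\chi$. It gives each data class at least $g(d+4)$, while a ranking mode gives at most $g(d+2)$. So it beats every ranking mode when $C_0$ is large. Holding modes of finite utility have identical auxiliary terms, and this one maximizes every data rate. That gives 2). ■

Put $z_i=n_i+g\,n_{i'}$. Under the hypothesis of Lemma 5, the table shows that for each busy data class,

$$\text{drift of }z_i=\big[\rho(1+g)-\tfrac14-H\chi\big]+gF_i^\pi,\tag{6}$$

where the last term is zero in holding modes. The bracket is the same for all $i$. Hence the differences $z_j-z_0$ follow the prescribed velocities regardless of the load.

*Lemma 6:* Let $1\le\rho\le J$. There is a $\beta'>0$ such that, with probability tending to one as $r\to\infty$, uniformly in the initial state, the bounds of Lemma 1 hold for all $n_s$ and the following hold for all $t'\le t$.

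1) Each auxiliary class satisfies $n_s(t)\le(n_s(0)-(J-\rho)t)^++O(\delta(t))$.
2) During $[t',t]$, all companions are simultaneously busy for a time at least $\beta(t-t')-O(\delta(t))$. The state is full for a time at least $\beta'(t-t')-O(\delta(t))$.
3) If no draining mode is used during $[t',t)$, each data class satisfies $n_i(t)-n_i(t')\ge(t-t')/2-O(\delta(t))$.

*Proof:* A busy auxiliary class has drift at most $\rho-J$. Applying Lemma 1 from the start of its current busy period gives 1).

For 2), generate departures by thinning independent Poisson clocks, of rate $2W$ for each companion. In each unit interval, consider the event that every companion has an arrival in the first half and none of their departure clocks rings. These events are independent. Each has probability at least $2\beta$ and keeps all companions busy during the second half. The argument of Lemma 1 applies to their partial sums. Including one gate, with a clock of rate $J'$, gives $\beta'$.

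For 3), outside draining modes the drift of $\chi$ is at most $J-m\rho\chi$. Lemma 1 gives

$$\int_{t'}^t\chi\le\frac{t-t'}{4H}+O(\delta(t)).$$

A data class has arrival rate at least one and service rate at most $\frac14+H\chi$. This proves 3). ■

### E. Stability When the Machine Halts

Let $1\le\rho\le K$. We use the standard fluid criterion [21], [22]. An irreducible chain on $\mathbb Z_+^S$ with unit jumps and bounded rates is positive recurrent if, for some fixed $t^*$,

$$\mathbb E\,|\mathbf n(rt^*)|/r\to0\qquad\text{as }r=|\mathbf n(0)|\to\infty.$$

These ratios are uniformly integrable, since the population is bounded by its initial value plus the Poisson arrivals.

Take any sequence of paths satisfying Lemma 6, with $r\to\infty$, and divide space and time by $r$. A subsequence converges locally uniformly to a Lipschitz path, together with all the occupation times used below. It suffices to show that every such limit is zero at a common time $t^*$.

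By Lemma 6, the auxiliary coordinates of the limit vanish for $t\ge1$. From then on its data coordinates equal the limit $\mathbf z$, and $|\mathbf z(1)|$ is bounded by a constant. Near any time with $\mathbf z\ne0$, Lemma 5 applies and has three consequences.

- A ranking is used only if it orders $\mathbf z$ correctly, with ties allowed.
- Ranking modes occupy at least a fraction $\beta'$ of the time.
- Equation (6) holds in integrated form wherever $z_i>0$.

We claim that, from any $t_0\ge1$, the path reaches zero within time $C|\mathbf z(t_0)|$, for a constant $C$. Put

$$\Delta=z_*-\max_{i\ne*}z_i.$$

**Step 1: once $\Delta>0$, the network empties.** While $\Delta>0$, every ranking in use is draining and serves a busy gate at rate $J'$. The gates remain at fluid level zero, so ranking modes occupy at most a fraction $m\rho/J'\le\beta/2$ of the time.

All companions are busy for a fraction at least $\beta$. Hence $\chi=1$ for a fraction at least $\beta/2$. By (6),

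$$\dot z_*\le2K-H\beta/2=-2K.$$

Moreover, $z_*-z_i$ is nondecreasing while $z_i>0$. So $\Delta$ stays at least as large as the minimum of its initial value and the current $z_*$. It remains positive until $\mathbf z=0$.

**Step 2: this happens soon.** Let $t_1$ be the infimum of the times after $t_0$ at which $\Delta>0$ or $\mathbf z=0$.

Suppose that at some $t\in(t_0,t_1)$ we have $\Delta=0$ and the coordinates are not all equal. Then $z_*$ is positive and strictly above the minimum, so only stalled rankings are used near $t$. Thus $z_*$ gains on every coordinate tied with it, at rate at least $g\beta'$. This makes $\Delta$ positive immediately, a contradiction.

So throughout $(t_0,t_1)$, either $\Delta<0$ or all coordinates are equal and positive. Where $\Delta<0$, no draining mode is used, and all coordinates increase by Lemma 6. Hence all coordinates are positive on $(t_0,t_1)$, and (6) applies to each of them.

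Let $\tau_{\rm run}$ and $\tau_{\rm stall}$ be the times spent in running and stalled rankings during this interval. By (6), the differences $y_j=z_j-z_0$ form a trajectory of the sign system with duration $g\tau_{\rm run}$. Lemma 4 gives $\tau_{\rm run}=O(|\mathbf z(t_0)|)$, and consequently $|\mathbf y|=O(|\mathbf z(t_0)|)$ throughout.

The difference $z_*-z_0$ changes by $g(\tau_{\rm stall}-2\tau_{\rm run})$. It stays at most $|\mathbf y|$, because $\Delta\le0$. Thus $\tau_{\rm stall}=O(|\mathbf z(t_0)|)$ as well, and

$$\beta'(t_1-t_0)\le\tau_{\rm run}+\tau_{\rm stall}=O(|\mathbf z(t_0)|).$$

Since the path is Lipschitz, Steps 1 and 2 prove the claim.

Finally, the path cannot leave zero. The claim, applied just after the start of an excursion, would end that excursion arbitrarily soon. All limits therefore vanish after a common time, which proves part 1) of Theorem 2.

### F. Transience When the Machine Does Not Halt

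If $\rho>J$, the fuse class is overloaded and the chain is transient. Let $1\le\rho\le J$. Start with no auxiliary flows and with

$$n_*=2r,\qquad n_0=(3+|\mathbf y^\circ|)r,\qquad n_j=n_0+ry_j^\circ\quad(1\le j\le d),$$

where $r$ is large and makes these numbers integers. Work on the event of Lemma 6.

Let $t_1$ be the first time at which a stalled ranking is in use or some data class has at most $r+t/4$ flows. Suppose $t_1<\infty$.

For $t\le t_1$, Lemma 6 gives

$$A(\mathbf n(t))=O(\delta(t)),\qquad n_i(t)\ge2r+t/2-O(\delta(t))\quad(i\in\mathcal D).$$

So the second stopping condition does not occur, and Lemma 5 applies up to and including $t_1$.

Let $\theta(t)$ be $g$ times the time spent in ranking modes before $t$. Define $\mathbf y(\theta)$ as in part 2) of Lemma 4, using the patterns of these rankings. By (6), for $1\le j\le d$ and $i\in\mathcal D\setminus\{*\}$,

$$n_j(t)-n_0(t)=y_j(\theta(t))+O(\delta(t)),$$

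$$n_i(t)-n_*(t)\ge r+\theta(t)-O(\delta(t)).$$

Lemma 6 also gives $\theta(t)\ge g\beta't-O(\delta(t))$, so $r+t=O(r+\theta(t))$. All the errors above, including the tolerance in Lemma 5, are therefore $O((r+\theta)^{3/5})$. For large $r$ their sum is smaller than $(r+\theta)^{2/3}$.

Every ranking used up to and including $t_1$ thus puts $*$ lowest and has a plausible pattern. By Lemma 4, a ranking used at $t_1$ is running. This contradicts the definition of $t_1$.

Hence, with positive probability, all data classes grow linearly forever. The chain is transient, and Theorem 2 is proved. ■

## VII. Some Practical Issues: Scope, Layering, and Verifiability

Theorem 2 is a worst-case result. Its networks are very large, their menus vary from link to link, and their gains are not derived from a geometric placement. The construction tolerates a common change of load over the stated range, but it uses exact link rates and equal arrival rates. We do not claim that it survives independent perturbations of these parameters. It also uses $U(0)=-\infty$, so the case $\alpha<1$ remains open. Theorem 1 allows powers down to zero and does not cover a positive minimum power.

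Within this scope, the results compare three architectures by verifiability.

- With continuous Shannon rates, the capacity is that of the static problem and is computable by Theorem 1.
- With discrete rates and a scheduling layer that averages over operating points, the transport layer sees the convex hull of $\mathcal R$. By [5], the capacity is the value of a finite linear program.
- With discrete rates and no such layer, the capacity is not approximable in general, although every allocation is globally optimal.

The last statement also limits proof methods. No sound proof system with mechanically checkable proofs can establish instability for all the transient networks of Theorem 2. Otherwise, searching for such a proof while running $\mathsf M$ would decide halting. A scheduling layer therefore has a benefit beyond the throughput it adds: it guarantees that the capacity can be calculated.

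## VIII. Conclusion

We have studied jointly optimal congestion control and power control under Poisson flow arrivals, exponential flow sizes, and α-fair utilities with $\alpha\ge1$. With Shannon rates and positive gains, the static rate region determines stability up to its boundary. With two nonzero rates per link, stability is undecidable and the flow-level capacity cannot be approximated within any constant factor. The gap between the known necessary and sufficient conditions for general nonconvex rate regions therefore cannot be closed by a computable criterion.
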